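\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\gsoft}{g_{\textnormal{soft}}}
\newcommand{\gsig}{g_{\textnormal{sig}}}

\title{A Short Analysis of Differentiable Double Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the differentiable double greedy algorithm of Tschiatschek, Sahin and Krause for maximizing a non-negative submodular function. Their main theorem says that softplus smoothing at temperature $t$ preserves the approximation ratio $\tfrac12$ on $n$ items, up to an additive error of $\tfrac12 nt\log 2$. The original proof compares the loss and the gain of an iteration separately for each sign pattern of the two marginal values. We compare both with the sum of the marginal values, and each comparison then takes one line. The resulting proof is self-contained, gives the same constant, and needs neither sign cases nor calculus. The same method proves the companion theorem for sigmoid smoothing with half the original error.
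\end{abstract}

\section{Introduction}

Models for recommendation and summarization often choose their output by maximizing a learned submodular function. To train such a model by gradient descent, one wants the output distribution of the maximization algorithm to vary smoothly with the function. \citet{tsk} achieve this by smoothing the decisions of the double greedy algorithm of \citet{bfns}. They prove that softplus smoothing keeps the ratio $\tfrac12$ and that sigmoid smoothing keeps the ratio $\tfrac13$, each up to an additive error proportional to the temperature.

The obstacle in these proofs is that a smoothed algorithm sometimes makes a move of negative value, which the unsmoothed algorithm never does. The original softplus proof deals with this by distinguishing four sign patterns of the two marginal values. Two patterns are excluded, and the other two get separate estimates. For mixed signs, the proof completes a square, bounds the four resulting terms, and appeals to the maximum of $\log(1+e^x)\log(1+e^{-x})$. The sigmoid proof distinguishes three patterns and minimizes another transcendental function.

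We avoid these steps by not computing the gain of an iteration from the smoothed probabilities at all. A rule that favors the better of two moves gains at least as much as a fair coin does, and this crude bound already suffices for the ratio $\tfrac12$.

This note contributes the following.
\begin{enumerate}
  \itemsep0em
  \item We give a short, complete proof of the softplus guarantee with its original constant. It uses only that the softplus is positive, increasing, and between $0$ and $t\log 2$ above the positive part.
  \item By changing one inequality, we obtain the sigmoid guarantee for twice the original range of temperatures.
  \item We show that the order of the additive error cannot be improved in either guarantee.
\end{enumerate}

\section{Notation \& Problem Setting}

\noindent{\bfseries Notation.}
The ground set is $\V=\{e_1,\dots,e_n\}$, with $n\ge1$, in any fixed order. We abbreviate $S\cup\{e\}$ to $S+e$ and $S\setminus\{e\}$ to $S-e$, and put $[x]_+=\max\{x,0\}$. Logarithms are natural. The Lambert value $W(1/e)$ is the positive number $\omega$ with $\omega e^{\omega}=1/e$.

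\medskip
\noindent{\bfseries Problem setting.}
Throughout, $f\colon 2^\V\to\mathbb{R}_{\ge0}$ is submodular, meaning that
\[
  f(A+e)-f(A)\ \ge\ f(B+e)-f(B)\qquad\text{whenever } e\in\V \text{ and } A\subseteq B\subseteq\V-e .
\]
It need not be monotone. We fix a set $\opt\subseteq\V$ that maximizes $f$ and compare the expected value of the algorithm's output with $f(\opt)$.

\medskip
\noindent{\bfseries Our approach: comparing with a fair coin.}
In each iteration, double greedy chooses between two moves whose values $a$ and $b$ satisfy $a+b\ge0$. The analysis of \citet{bfns} weighs the \emph{gain} from the chosen move against the \emph{loss} suffered by a copy of $\opt$ that is forced to follow the algorithm's decisions. We keep this bookkeeping, but bound the two sides separately. For softplus smoothing we show
\begin{equation}\label{eq:idea}
  \E[\text{gain}]\ \ge\ \frac{a+b}{2}
  \qquad\text{and}\qquad
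  \E[\text{loss}]\ \le\ \frac{a+b}{4}+t\log 2 .
\end{equation}

\section{Differentiable Unconstrained Maximization}

Algorithm~\ref{alg} is the algorithm \textsc{PD\textsuperscript{2}Greedy} of \citet{tsk}. It maintains sets $X_i\subseteq Y_i$ with $Y_i\setminus X_i=\{e_{i+1},\dots,e_n\}$. A link function $g$ turns the values of the two available moves into a probability.

\begin{algorithm}[h]
\caption{Double greedy with link function $g$}\label{alg}
\begin{algorithmic}
  \State $(X_0,Y_0)\gets(\emptyset,\V)$
  \For{$i=1,\dots,n$}
    \State $a_i\gets f(X_{i-1}+e_i)-f(X_{i-1})$
    \State $b_i\gets f(Y_{i-1}-e_i)-f(Y_{i-1})$
    \State with probability $g(a_i,b_i)$, accept $e_i$: \ $(X_i,Y_i)\gets(X_{i-1}+e_i,\ Y_{i-1})$
    \State otherwise, reject $e_i$: \ $(X_i,Y_i)\gets(X_{i-1},\ Y_{i-1}-e_i)$
  \EndFor
  \State \Return $X_n$
\end{algorithmic}
\end{algorithm}

For a temperature $t>0$, the softplus is the positive increasing function
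\begin{equation}\label{eq:softplus}
  s(x)=t\log(1+e^{x/t})=[x]_+ + t\log(1+e^{-|x|/t}).
\end{equation}
The last term lies between $0$ and $t\log2$. The softplus and sigmoid links, called $g_4$ and $g_3$ by \citet{tsk}, are
\[
  \gsoft(a,b)=\frac{s(a)}{s(a)+s(b)},
  \qquad
  \gsig(a,b)=\frac{1}{1+e^{(b-a)/t}} .
\]
Both treat the two moves symmetrically and favor the better one:
\begin{equation}\label{eq:link}
  g(a,b)+g(b,a)=1,
  \qquad
  g(a,b)\ge g(b,a)\ \text{ whenever } a\ge b .
\end{equation}

\begin{theorem}\label{thm:soft}
For $g=\gsoft$ and every $t>0$, Algorithm~\ref{alg} satisfies
\[
  \E[f(X_n)]\ \ge\ \tfrac12 f(\opt)-\tfrac12\,nt\log2 .
\]
In particular, $\E[f(X_n)]\ge\tfrac12f(\opt)-\epsilon$ whenever $\epsilon>0$ and $t<\frac{2\epsilon}{n\log2}$.
\end{theorem}

This is Theorem~1 of \citet{tsk}. The next statement contains their Theorem~2, which assumes $t<\frac{3\epsilon}{nW(1/e)}$.

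\begin{theorem}\label{thm:sig}
For $g=\gsig$ and every $t>0$, Algorithm~\ref{alg} satisfies
\[
  \E[f(X_n)]\ \ge\ \tfrac13 f(\opt)-\tfrac16\,nt\,W(1/e) .
\]
In particular, $\E[f(X_n)]\ge\tfrac13f(\opt)-\epsilon$ whenever $\epsilon>0$ and $t<\frac{6\epsilon}{nW(1/e)}$.
\end{theorem}

Appendices~\ref{app:soft} and~\ref{app:sig} prove both theorems from the definition of submodularity. The gain bound in~\eqref{eq:idea} follows from~\eqref{eq:link} alone. For the loss bound, we split $s(a)$ as in~\eqref{eq:softplus}. The positive part contributes at most $(a+b)/4$, because $4[a]_+b\le(a+b)^2$ for all real $a$ and $b$. The remainder contributes at most $t\log2$. Summing over the iterations finishes the proof. The three remarks below are not needed for either theorem.

\medskip
\noindent{\bfseries Other smoothings.}
Appendix~\ref{app:soft} applies unchanged to any positive non-decreasing function $s$ with $0\le s(x)-[x]_+\le\delta$ for all $x$, and gives $\E[f(X_n)]\ge\frac12f(\opt)-\frac12n\delta$. An example is $s(x)=\frac12\bigl(x+\sqrt{x^2+4t^2}\bigr)$, with $\delta=t$.

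\medskip
\noindent{\bfseries A smaller constant.}
With a little calculus, the error in Theorem~\ref{thm:soft} can be halved as well. The softplus is log-concave, since $ss''-(s')^2=u\,(\log(1+u)-u)/(1+u)^2\le0$ for $u=e^{x/t}$. Hence, for $a+b\ge0$,
\[
  \frac{s(a)\,b}{s(a)+s(b)}
  \le\frac{s(a)s(b)}{s(a)+s(b)}
  \le\frac12\sqrt{s(a)s(b)}
  \le\frac12\,s\Bigl(\frac{a+b}2\Bigr)
  \le\frac{a+b}4+\frac{t\log2}{2}.
\]
Using this in place of~\eqref{eq:key} in Appendix~\ref{app:soft} gives the error $\frac14nt\log2$.

\medskip
\noindent{\bfseries Order of the error.}
Let $n$ be even and $w>0$, and take the directed cut function
\[
  f(S)=w\cdot\bigl|\{\,1\le j\le n/2 : e_{2j-1}\in S,\ e_{2j}\notin S\,\}\bigr| ,
\]
for which $f(\opt)=wn/2$. The first item of each pair has $(a,b)=(w,0)$. If it is accepted, the second has $(a,b)=(-w,w)$. Thus $\E[f(X_n)]=g(w,0)\,g(w,-w)\,f(\opt)$. For both links, the product $g(w,0)\,g(w,-w)$ depends only on $w/t$ and tends to $\frac14$ as $w/t\to0$. So there is an absolute constant $\lambda>0$ such that the product is at most $\frac3{10}$ when $w=\lambda t$. Then $\E[f(X_n)]\le\frac13f(\opt)-\frac{\lambda}{60}nt$, and an error of order $nt$ is necessary in both theorems.

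\section{Related Work}

The smoothed algorithm and its two guarantees are due to \citet{tsk}, whose proofs are the closest earlier work. We know of no other proof of their softplus theorem. The intermediate sets $O_i$, the telescoping sums and the bound~\eqref{eq:loss} in Appendix~\ref{app:soft} come from \citet{bfns}. The original proofs use them too, and we derive them in full. Our contribution is the pair of estimates~\eqref{eq:gain} and~\eqref{eq:key}, which replaces the case analysis.

\citet{en} also write the double greedy inequality in terms of $a+b$. They track the deviation of the acceptance probability $p$ from $a/(a+b)$ and exploit the slack $2(a+b)(p-\frac12)^2$ of the unsmoothed rule between its loss and half its gain. Our quantity $(a+b)/4$ is the midpoint of that gap, and we give up the slack. \citet{rw} reduce online unconstrained maximization to a game with two actions. They observe that low regret against both actions yields the ratio $\frac13$, and Appendix~\ref{app:sig} is close in spirit to that observation.

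\citet[Lemma~4.4]{bcfll} show that an error of $\epsilon$ in the value oracle costs randomized double greedy $O(n\epsilon)$. This does not directly give Theorem~\ref{thm:soft}, because $s(a)$ is far from $a$ when $a$ is very negative. \citet{sakaue} proves guarantees with additive errors for a smoothed greedy algorithm, in the different setting of monotone functions under constraints.

\section{Conclusions}

We reproved both guarantees for differentiable double greedy by measuring the gain and the loss of each iteration against the sum of the two marginal values. The gain bound holds for every symmetric rule that favors the better move. The particular smoothing therefore enters through a single inequality, which is one line for the softplus and for the sigmoid.

\appendix

\section{Proof of the Softplus Guarantee (Theorem~\ref{thm:soft})}\label{app:soft}

\begin{proof}
Put $\delta=t\log2$ and $O_i=(\opt\cup X_i)\cap Y_i$. This set follows the algorithm on $e_1,\dots,e_i$ and follows $\opt$ on the other items, so $O_0=\opt$ and $O_n=X_n=Y_n$. The loss and the gain of iteration $i$ are
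\[
  L_i=f(O_{i-1})-f(O_i),
  \qquad
  G_i=f(X_i)-f(X_{i-1})+f(Y_i)-f(Y_{i-1}).
\]
By telescoping and $f\ge0$,
\begin{equation}\label{eq:sum}
  \sum_{i=1}^n L_i=f(\opt)-f(X_n),
  \qquad
  \sum_{i=1}^n G_i\le 2f(X_n).
\end{equation}
It suffices to show $\E[L_i]\le\frac12\E[G_i]+\delta$ for each $i$. Indeed, \eqref{eq:sum} then gives $f(\opt)\le2\,\E[f(X_n)]+n\delta$.

Condition on the first $i-1$ decisions, and write $a=a_i$, $b=b_i$, $p=g(a,b)$ and $q=1-p=g(b,a)$. The set $T=O_{i-1}-e_i$ satisfies $X_{i-1}\subseteq T\subseteq Y_{i-1}-e_i$, so submodularity gives
\[
  -b\ \le\ f(T+e_i)-f(T)\ \le\ a .
\]
In particular, $a+b\ge0$. If $e_i\notin\opt$, then $O_{i-1}=T$ changes to $T+e_i$ with probability $p$ and otherwise stays. If $e_i\in\opt$, then $O_{i-1}=T+e_i$ changes to $T$ with probability $q$ and otherwise stays. Hence
\begin{equation}\label{eq:loss}
  \E[L_i]\le\max\{pb,\ qa\}.
\end{equation}

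\begin{enumerate}
\item \emph{Gain.} By~\eqref{eq:link} we have $(p-q)(a-b)\ge0$, so
\begin{equation}\label{eq:gain}
  \E[G_i]=pa+qb=\frac{a+b}2+\frac{(p-q)(a-b)}2\ \ge\ \frac{a+b}2 .
\end{equation}

\item \emph{Loss.} Write $s(a)=[a]_++r$ with $0\le r\le\delta$, and let $D=s(a)+s(b)$. Then $0\le a+b\le D$ and $b\le D$. The product $[a]_+b$ equals $0$ or $ab$, and neither exceeds $(a+b)^2/4$. Therefore
\begin{equation}\label{eq:key}
  pb=\frac{[a]_+b}{D}+\frac{rb}{D}\ \le\ \frac{(a+b)^2}{4D}+r\ \le\ \frac{a+b}4+\delta .
\end{equation}
Exchanging $a$ and $b$ gives the same bound for $qa$.
\end{enumerate}
Together, \eqref{eq:loss}--\eqref{eq:key} give $\E[L_i]\le\frac12\E[G_i]+\delta$. Averaging over the first $i-1$ decisions completes the proof.
\end{proof}

\section{Proof of the Sigmoid Guarantee (Theorem~\ref{thm:sig})}\label{app:sig}

\begin{proof}
Keep the notation and the conditioning of Appendix~\ref{app:soft}. The facts \eqref{eq:sum}--\eqref{eq:gain} and $a+b\ge0$ used no property of $g$ other than~\eqref{eq:link}, so only~\eqref{eq:key} needs replacing.

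Let $\omega=W(1/e)$ and $x=(b-a)/t$, so that $\omega=e^{-1-\omega}$ and $p=1/(1+e^x)$. The inequality $1+y\le e^y$ at $y=x-1-\omega$ reads $x-\omega\le\omega e^x$, that is, $px\le\omega$. Therefore
\[
  pb=\frac{p\,(a+b)}2+\frac{t\,px}{2}\ \le\ \frac{a+b}2+\frac{t\omega}2 .
\]
Exchanging $a$ and $b$ gives the same bound for $qa$. By~\eqref{eq:loss} and~\eqref{eq:gain}, $\E[L_i]\le\E[G_i]+t\omega/2$. Averaging over the earlier decisions and summing with~\eqref{eq:sum} yields $f(\opt)\le3\,\E[f(X_n)]+nt\omega/2$.
\end{proof}

\end{document}
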